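# Converse recession theorems for generalized vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Under the hypothesis of Ansari and Flores-Bazán, the recession cone of the solution set of a generalized vector equilibrium problem lies in a cone $R_1$ determined by the data. In an infinite-dimensional separable reflexive space, we characterize the closed convex sets inside which this inclusion and weak sequential closedness are the only restrictions on the solution set and on $R_1$. For weakly closed sets, with recession cones defined by nets, the analogous statement holds exactly for the cones containing no closed subspace of finite codimension. The examples are unconstrained smooth convex optimization problems with values in $\mathcal C[0,1]$. We also show that the Pareto sets of $m\geqslant2$ strictly convex quadratic functions on $\ell_2$ with compact Hessians are, up to homeomorphism, exactly the graphs of lower semicontinuous functions from $\mathbb R^{m-1}$ to $[0,+\infty]$.

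*Keywords:* Generalized vector equilibrium problems; Recession cones; Convex vector optimization; Structure of solution sets

## 1. Introduction and formulations

Vector optimization problems and vector variational inequalities can be studied together in the following setting. Let $K$ be a nonempty closed convex subset of a real reflexive Banach space $X$. Let $Y$ be a real normed space ordered by a closed convex cone $C\neq Y$ with nonempty interior. For a multivalued map $F:K\times K\to2^Y\setminus\{\emptyset\}$, the *generalized vector equilibrium problem* (for short, GVEP) is to

$$\text{find}\quad \bar x\in K\quad\text{such that}\quad F(\bar x,y)\cap(-\operatorname{int}C)=\emptyset,\quad\forall y\in K. \tag{1.1}$$

Its solution set is denoted by $E_p$. When

$$F(x,y)=\{f(y)-f(x)\} \tag{1.2}$$

for a map $f:K\to Y$, the set $E_p$ consists of the weakly efficient solutions of the *vector optimization problem* (for short, VOP) with objective $f$.

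To treat unbounded $K$, Ansari and Flores-Bazán [1], following [8], use the cone

$$R_1=\{v\in K^\infty:\ F(y,y+tv)\not\subseteq\operatorname{int}C,\ \forall y\in K,\ \forall t>0\}.$$

Under their hypothesis (H1), recalled below, one has

$$(E_p)^\infty\subseteq R_1, \tag{1.3}$$

with equality if some $x^*\in K$ satisfies $F(y,x^*)\subseteq-C$ for all $y\in K$ [1, Theorem 3.2]. They also prove that $E_p$ is convex when $X=\mathbb R$ [1, Theorem 3.4].

Much of the related literature gives conditions for $E_p$ to be nonempty and bounded; see, for example, [3] for convex VOP in $\mathbb R^n$, and [4,13] for reflexive spaces under additional assumptions. In $\mathbb R^n$ there are also restrictions on the shape of $E_p$; see [11] and references therein. A bounded weak solution set of a continuous monotone vector variational inequality is connected [9]. Recently Hieu [10] proved that the weakly efficient set of a convex polynomial VOP in $\mathbb R^n$ is always connected, answering part of a question of Yen [12] on convex quadratic problems.

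In this paper we ask whether anything beyond (1.3) can be deduced from (H1) in infinite dimensions. We therefore try to prescribe $E_p$, bounded or not, together with $R_1$. For $X$ separable, reflexive and infinite-dimensional, and $K=X$, we obtain two converses of (1.3), each with its exact range of validity.

The first concerns sets lying in a closed convex set $S$. Every weakly sequentially closed set $E\subseteq S$ and every weakly sequentially closed cone $R$ with $E^\infty\subseteq R\subseteq S^\infty$ occur together as $E_p$ and $R_1$ if and only if the cone of continuous affine functions nonpositive on $S$ is not locally compact in norm. This applies to the positive cone of $\ell_p$, $1<p<\infty$, and to every closed subspace of infinite codimension.

The second concerns weakly closed sets, with recession cones defined by nets, and needs no convex container. A weakly closed cone $R$ can be paired with every such set whose recession cone it contains if and only if $R$ contains no closed subspace of finite codimension.

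Both constructions give smooth convex VOPs with infinitely many criteria. For finitely many criteria, we determine up to homeomorphism all solution sets of strictly convex quadratic problems on $\ell_2$ with compact Hessians. Two such functions can have exactly two Pareto points, so the connectedness theorems of [9,10] do not extend to Hilbert space.

Section 2 collects definitions and necessary conditions. Section 3 contains the two converse theorems, and Section 4 deals with quadratic problems.

## 2. Preliminaries

From now on $X$ is a real separable reflexive Banach space. A *cone* is a nonempty set invariant under multiplication by nonnegative numbers; it need not be convex. For $E\subseteq X$ we put

$$E^\infty=\{v\in X:\ \exists t_n\downarrow0,\ \exists x_n\in E,\ t_nx_n\rightharpoonup v\}.$$

This is the recession cone used in [1]. Replacing sequences by nets gives the possibly larger set

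$$E^\infty_w=\bigcap_{\varepsilon>0}\overline{\{tx:\ x\in E,\ 0<t\leqslant\varepsilon\}}^{\,w}.$$

Both are empty when $E$ is empty.

**Hypothesis (H1)** [1]. For all $x,y,z\in K$:

- $(f_0)$ $F(x,x)\subseteq C\cap(-C)$;
- $(f_1)$ $F(x,y)\cap(-\operatorname{int}C)=\emptyset$ implies $F(y,x)\cap\operatorname{int}C=\emptyset$;
- $(f_2)$ $\alpha F(x,y)+(1-\alpha)F(x,z)\subseteq F(x,\alpha y+(1-\alpha)z)+C$ for $\alpha\in[0,1]$;
- $(f_3)$ the set $\{u\in[x,y]:\ F(u,y)\cap(-\operatorname{int}C)=\emptyset\}$ is closed;
- $(f_4)$ if $y_n\rightharpoonup y$ in $K$ and $a\in F(x,y)$, there are $a_n\in F(x,y_n)$ with $a_n\to a$ in norm.

The map (1.2) satisfies (H1) whenever $f$ is $C$-convex and *completely continuous*, that is, sends weakly convergent sequences to norm convergent ones.

For $y\in K$ we write

$$G(y)=\{x\in K:\ F(y,x)\cap\operatorname{int}C=\emptyset\}.$$

The next result is essentially contained in [1, Section 3]. We prove it in the form needed here.

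**Proposition 2.1.** *Under* (H1), *the following hold*:

(a) $E_p=\bigcap_{y\in K}G(y)$ *and* $R_1=\{v\in X:\ y+tv\in G(y),\ \forall y\in K,\ \forall t>0\}$;

(b) *the set $E_p$ and the cone $R_1$ are weakly sequentially closed, and* $(E_p)^\infty\subseteq R_1$;

(c) *if every $G(y)$ is weakly closed, then $E_p$ and $R_1$ are weakly closed, and* $(E_p)^\infty_w\subseteq R_1$.

**Proof.** Let $z=\alpha x+(1-\alpha)y$ with $\alpha\in\,]0,1[$. By $(f_0)$ and $(f_2)$, $\alpha F(z,x)+(1-\alpha)F(z,y)\subseteq C$. Together with $(f_1)$, this gives

$$F(z,x)\not\subseteq\operatorname{int}C\ \Longrightarrow\ F(z,y)\cap(-\operatorname{int}C)=\emptyset\ \Longrightarrow\ z\in G(y). \tag{2.1}$$

(a) By $(f_1)$, $E_p\subseteq G(y)$ for all $y$. If $x\in G(z)$ for all $z$, the first implication in (2.1) and $(f_3)$ give $x\in E_p$. If $v\in R_1$, then (2.1) with $z=y+tv$ and $x=y+2tv$ gives $y+tv\in G(y)$. The reverse inclusion holds because $F$ has nonempty values and $G(y)\subseteq K$.

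(b) By $(f_4)$ each $G(y)$ is weakly sequentially closed. Hence so are $E_p$ and $R_1$. Let $t_nx_n\rightharpoonup v$ with $x_n\in E_p$ and $t_n\downarrow0$, and fix $y\in K$ and $t>0$. By (a) and (2.1), $(1-tt_n)y+tt_nx_n\in G(y)$ for large $n$. Thus $y+tv\in G(y)$, and $v\in R_1$.

(c) The proof of (b) applies with nets. □

Our negative results rest on the following lemma. Its second part uses Browder's partition of unity argument [2].

**Lemma 2.1.** *Let $K=X$ and let* (H1) *hold.*

(a) *If $F(x,x-d)\cap(-\operatorname{int}C)\neq\emptyset$, then $d\neq0$ and $x+td\notin E_p$ for all $t\geqslant0$.*

(b) *For every norm compact set $T\subseteq X\setminus E_p$, there is a continuous map $d:T\to X\setminus\{0\}$ such that $x+td(x)\notin E_p$ for all $x\in T$ and $t\geqslant0$.*

**Proof.** (a) Clearly $x\notin E_p$, and $d\ne0$ by $(f_0)$. For $t>0$ we have $x\in\,]x+td,x-d[$, so (2.1) forces $F(x,x+td)\subseteq\operatorname{int}C$. Hence $x+td\notin G(x)$.

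(b) Cover $T$ by finitely many open sets $X\setminus G(y_i)$, and take a subordinate partition of unity $(\alpha_i)$. If $\alpha_i(x)>0$, then $F(x,y_i)$ meets $-\operatorname{int}C$ by $(f_1)$. By $(f_2)$, so does $F(x,\sum_i\alpha_i(x)y_i)$. Put $d(x)=x-\sum_i\alpha_i(x)y_i$ and use (a). □

To handle points and directions at once, let $\widehat X=X\times\mathbb R$ with the norm $\|x\|+|t|$. For a set $E\subseteq X$ and a cone $R\subseteq X$, consider the cone

$$\Gamma(E,R)=\{(tx,t):\ x\in E,\ t>0\}\cup(R\times\{0\}).$$

**Remark 2.1.** If $E$ and $R$ are weakly sequentially closed and $E^\infty\subseteq R$, then $\Gamma(E,R)$ is weakly sequentially closed. Indeed, let $(x,t)$ be the weak limit of a sequence in $\Gamma(E,R)$. If $t>0$, then $x/t\in E$. If $t=0$, then $x\in R\cup E^\infty=R$. Similarly, $\Gamma(E,R)$ is weakly closed if $E$ and $R$ are weakly closed and $E^\infty_w\subseteq R$.

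**Definition 2.1.** A nonempty norm compact convex set $B\subseteq\widehat X^*$ *separates* a set $P\subseteq\widehat X$ from a cone $\Gamma\subseteq\widehat X$ if

(i) $b(q)\geqslant1$ for all $b\in B$ and $q\in P$;

(ii) for every $z\in\Gamma$ there is $b\in B$ with $b(z)\leqslant0$.

**Lemma 2.2.** *Let $\Gamma\subseteq\widehat X$ be a weakly sequentially closed cone, and let $P$ be a nonempty weakly compact convex set disjoint from $\Gamma$. Then some $B$ separates $P$ from $\Gamma$. If $\Gamma$ is weakly closed, $B$ can be chosen in a finite-dimensional subspace.*

**Proof.** The set $P-\Gamma$ is weakly sequentially closed and does not contain $0$. By the Eberlein–Šmulian theorem, its intersections with closed balls are weakly compact. Thus it is closed in the bounded weak topology. In a reflexive space, the polars of norm null sequences form a base at $0$ for this topology (the Banach–Dieudonné theorem; see [6, Section V.5]). Hence there is a norm compact absolutely convex set $D\subseteq\widehat X^*$ such that the seminorm $p(q)=\max_{\xi\in D}\xi(q)$ is at least $1$ on $P-\Gamma$. If $\Gamma$ is weakly closed, then so is $P-\Gamma$, and $D$ can be taken finite-dimensional.

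Put $B=\{b\in D:\ b\geqslant1\text{ on }P\}$. Given $z\in\Gamma$, separate the convex set $P-\mathbb R_+z$ from the open convex set $\{p<1\}$. We get a functional $b\leqslant p$ with $b\geqslant1$ on $P-\mathbb R_+z$. Then $b\in D$ by the bipolar theorem, so $b\in B$, and $b(z)\leqslant0$. □

**Definition 2.2.** Let $Y=\mathcal C[0,1]$ be ordered by the cone $C$ of nonnegative functions. A pair $(E,R)$ is *realizable on $X$* if there is a Lipschitz, infinitely Fréchet differentiable, completely continuous and $C$-convex map $f:X\to Y$ such that problem (1.1), (1.2) with $K=X$ has $E_p=E$ and $R_1=R$.

## 3. Problems with prescribed solution set and recession cone

Both converse theorems will follow from one abstract result. It requires a diagonal dominance condition on a sequence of separating sets.

**Theorem 3.1.** *Let $E\subseteq X$, let $R\subseteq X$ be a cone, and put $\Gamma=\Gamma(E,R)$. Suppose that sets $Q_n\subseteq\widehat X$ and $B_n\subseteq\widehat X^*$, numbers $\beta_n\geqslant1$ and $c_n>0$, and vectors $w_n\in X$, $n\geqslant1$, satisfy the following conditions*:

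(A0) *the sets $Q_n$ cover $\widehat X\setminus\Gamma$, and $B_n$ separates $Q_n$ from $\Gamma$*;

(A1) *$\|b\|\leqslant\beta_n$ for $b\in B_n$, and $c_n\beta_n^n\leqslant2^{-n}$*;

(A2) *for every $k$,*
$$c_k\min_{b\in B_k}b(w_k,0)>\sum_{n\neq k}c_n\max_{b\in B_n}|b(w_k,0)|.$$

*Then $(E,R)$ is realizable on $X$. If every $B_n$ is finite-dimensional, the realization can be chosen with all the sets $G(y)$ weakly closed.*

**Proof.** Fix a smooth convex function $\varphi:\mathbb R\to\mathbb R$ with $\varphi=0$ on $]-\infty,0]$ and $\varphi'=1$ on $[1/2,+\infty[$. It is nonnegative, nondecreasing and $1$-Lipschitz. Moreover $\varphi(r)\geqslant r-1/2$, and each derivative of positive order is bounded.

The space $\Omega=\prod_nB_n$ is compact, metrizable, connected and locally connected. By the Hahn–Mazurkiewicz theorem there is a continuous surjection $s\mapsto(b_n^s)_n$ from $[0,1]$ onto $\Omega$. Define

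$$f(x)(s)=\sum_{n\geqslant1}c_n\varphi\big(b_n^s(x,1)\big). \tag{3.1}$$

Each term is a smooth $C$-convex map from $X$ to $\mathcal C[0,1]$. It is completely continuous, since a weakly convergent sequence converges uniformly on the compact set $B_n$. Its derivative of order $j\geqslant1$ has norm at most $c_n\beta_n^j\|\varphi^{(j)}\|_\infty$. By (A1), the series converges uniformly on bounded sets, and each differentiated series converges uniformly. Hence $f$ has the regularity and convexity required in Definition 2.2. Also $f\geqslant0$.

Let $x\in E$. For each $n$ choose $b_n\in B_n$ with $b_n(x,1)\leqslant0$, and take $s$ with $b_n^s=b_n$ for all $n$. Then $f(x)(s)=0\leqslant f(y)(s)$ for every $y$. Thus $x\in E_p$.

Let $x\notin E$, so that $(x,1)\in Q_k$ for some $k$. Take $t>0$ with $t\beta_k\|w_k\|\leqslant1/2$. For $b\in B_k$, both $b(x,1)$ and $b(x-tw_k,1)$ lie in $[1/2,+\infty[$, where $\varphi$ has slope $1$. Therefore, for all $s$,

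$$f(x-tw_k)(s)-f(x)(s)\leqslant-tc_k\min_{b\in B_k}b(w_k,0)+t\sum_{n\neq k}c_n\max_{b\in B_n}|b(w_k,0)|<0.$$

Thus $x\notin E_p$, and we have proved $E_p=E$.

Let $v\in R$. Choose $s$ with $b_n^s(v,0)\leqslant0$ for all $n$. Then $f(y+tv)(s)\leqslant f(y)(s)$ for all $y$ and $t>0$, so $v\in R_1$.

Let $v\notin R$, so that $(v,0)\in Q_k$ for some $k$. Then $f(tv)(s)\geqslant c_k(t-\beta_k-1/2)$ for all $s$ and $t>0$. Hence $f(tv)-f(0)\in\operatorname{int}C$ for large $t$, and $v\notin R_1$. Thus $R_1=R$.

Finally, $G(y)$ is the set of those $x$ for which

$$\min_s\big(f(x)-f(y)\big)(s)=\sum_nc_n\min_{b\in B_n}\big[\varphi(b(x,1))-\varphi(b(y,1))\big]$$

is nonpositive. If $B_n$ is finite-dimensional, the $n$th term is weakly continuous in $x$. It is bounded below by $-c_n\beta_n\|(y,1)\|$, and these bounds are summable. The sum is then weakly lower semicontinuous, so $G(y)$ is weakly closed. □

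We now identify the convex sets in which (A2) can always be arranged. For a nonempty closed convex set $S\subseteq X$, let

$$N(S)=\{\psi\in\widehat X^*:\ \psi(x,1)\leqslant0,\ \forall x\in S\}.$$

This is the closed convex cone of continuous affine functions that are nonpositive on $S$.

**Definition 3.1.** The set $S$ is *thin* if $N(S)$ contains a bounded sequence with no norm convergent subsequence.

**Example 3.1.** The positive cone of $\ell_p$, $1<p<\infty$, is thin, as the functions $x\mapsto-x_j$ show. A closed subspace of infinite codimension is thin, because its annihilator is infinite-dimensional. So is every closed convex set contained in the sum of such a subspace and a ball. Half-spaces and closed subspaces of finite codimension are not thin.

**Theorem 3.2.** *Let $X$ be separable, reflexive and infinite-dimensional, and let $S\subseteq X$ be nonempty, closed and convex. The following assertions are equivalent*:

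(a) *$S$ is thin*;

(b) *$(E,R)$ is realizable on $X$ for every weakly sequentially closed set $E\subseteq S$ and every weakly sequentially closed cone $R$ with $E^\infty\subseteq R\subseteq S^\infty$*;

(c) *every weakly sequentially closed subset of $S$ is the solution set of some problem* (1.1) *with $K=X$ satisfying* (H1), *for some $Y$ and $C$.*

**Proof.** (a) $\Rightarrow$ (b). We first find $\rho>0$, $\psi_j\in N(S)$ and $u_j\in X$ such that

$$\|\psi_j\|\leqslant1,\qquad\|u_j\|\leqslant\rho,\qquad u_j\rightharpoonup0,\qquad\psi_j(u_j,0)=1. \tag{3.2}$$

Take $(\psi_j)$ in the unit ball of $N(S)$ with no norm convergent subsequence, and put $\xi_j=\psi_j(\cdot,0)$. Passing to a subsequence, we may assume that $\psi_j(0,1)$ converges, $\xi_j\rightharpoonup\xi$, and $\|\xi_j-\xi\|>\delta>0$. Choose unit vectors $y_j$ with $(\xi_j-\xi)(y_j)\geqslant\delta$. We may also assume $y_j\rightharpoonup y$. Then

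$$\xi_j(y_j-y)=(\xi_j-\xi)(y_j)-(\xi_j-\xi)(y)+\xi(y_j-y)\geqslant\delta/2$$

for large $j$. For these $j$, the vectors $u_j=(y_j-y)/\xi_j(y_j-y)$ satisfy (3.2).

Let $E$ and $R$ be as in (b). By Remark 2.1, $\Gamma=\Gamma(E,R)$ is weakly sequentially closed. Each $\psi_j$ is nonpositive on $\Gamma$, since $E\subseteq S$ and $R\subseteq S^\infty$. By separability, $\widehat X\setminus\Gamma$ is the union of a sequence of closed balls $Q_n$. By Lemma 2.2, some $A_n$ separates $Q_n$ from $\Gamma$. Choose $\varepsilon_n>0$ with $\varepsilon_n\|q\|\leqslant1$ for $q\in Q_n$.

For any choice of the index $j(n)$, the set

$$B_n=2A_n+\varepsilon_n\psi_{j(n)}$$

separates $Q_n$ from $\Gamma$. Its elements have norm at most $\beta_n=1+\varepsilon_n+2\max_{a\in A_n}\|a\|$, which does not depend on $j(n)$. We can therefore fix the weights first. Choose $c_n>0$ recursively so that (A1) holds and

$$c_n\beta_n\rho\leqslant2^{-n}c_k\varepsilon_k\quad\text{for all }k<n. \tag{3.3}$$

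The sequence $(u_j,0)$ tends to zero uniformly on norm compact subsets of $\widehat X^*$. Hence we can choose $j(k)$ recursively so that $w_k=u_{j(k)}$ satisfies

$$2c_k\max_{a\in A_k}|a(w_k,0)|+\sum_{n<k}c_n\max_{b\in B_n}|b(w_k,0)|<\frac{c_k\varepsilon_k}{2}.$$

By (3.3), the terms with $n>k$ in (A2) sum to at most $c_k\varepsilon_k/2$. Since $\psi_{j(k)}(w_k,0)=1$, condition (A2) follows, and Theorem 3.1 applies.

(b) $\Rightarrow$ (c). Take $R=S^\infty$.

(c) $\Rightarrow$ (a). Suppose that $S$ is not thin, and write $N=N(S)$. Closed bounded subsets of $N$ are then compact, so the subspace $L=N\cap(-N)$ is finite-dimensional. Let $L'$ be a closed complement of $L$ in $\widehat X^*$. Then $N=L+(N\cap L')$, and $D=\{\psi\in N\cap L':\ \|\psi\|=1\}$ is compact. It is nonempty, because the constant function $-1$ lies in $N\setminus L$.

Let $(x_i)$ be dense in $S$, and let $x_0=\sum_i\theta_ix_i$, where $\theta_i>0$, $\sum_i\theta_i=1$ and $\sum_i\theta_i\|x_i\|<\infty$. If $\psi\in N$ and $\psi(x_0,1)=0$, then $\psi(\cdot,1)$ vanishes on $S$, so $\psi\in L$. By compactness, there is $\delta>0$ with $\psi(x_0,1)\leqslant-\delta$ for all $\psi\in D$. With $(\eta_i)$ dense in the unit ball of $X^*$, put

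$$p(x)=\delta^{-1}\max_{\psi\in D}|\psi(x,0)|+\sup_i2^{-i}|\eta_i(x)|.$$

This is a weakly sequentially continuous norm on $X$.

Choose a closed subspace $M$ of finite positive codimension on which $\psi(\cdot,0)$ vanishes for every $\psi\in L$. If $m\in M$ and $p(m)\leqslant1$, then $\psi(x_0+m,1)\leqslant0$ for all $\psi\in N$. The separation theorem gives $x_0+m\in S$. Thus

$$E=x_0+\{m\in M:\ p(m)=1\}$$

is a weakly sequentially closed subset of $S$. Assume that $E=E_p$ for a problem as in (c).

Write $X=M\oplus Z$, and define $\Phi:X\to\mathbb R\times Z$ by

$$\Phi(x_0+m+z)=(p(m)-1,\,z).$$

The map $\Phi$ is continuous and its zero set is $E$. Fix $m_0\in M$ with $p(m_0)=1$. On the finite-dimensional sphere $\Sigma=\{(r,z):\ |r|+\|z\|=1\}$ put

$$x(r,z)=x_0+(1+r)m_0+z.$$

Then $\Phi(x(r,z))=(r,z)$, so the compact set $T=x(\Sigma)$ misses $E$. With $d$ from Lemma 2.1(b), the maps

$$\Phi_t(r,z)=\Phi\big(x(r,z)+td(x(r,z))\big),\qquad t\geqslant0,$$

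form a homotopy in $(\mathbb R\times Z)\setminus\{0\}$, and $\Phi_0$ is the inclusion of $\Sigma$.

The continuous norm $\nu(m+z)=p(m)+\|z\|$ has a positive minimum on $d(T)$. So, for large $t$, we have $\nu(x+td(x)-x_0)>1$ for all $x\in T$. For such $t$, the map $\Phi_t$ omits the ray $]-\infty,0]\times\{0\}$. The complement of this ray is star-shaped about $(1,0)$. Hence the inclusion of $\Sigma$ is null-homotopic in $(\mathbb R\times Z)\setminus\{0\}$, which is impossible. □

In particular, once auxiliary variables are allowed, Proposition 2.1(b) is a complete description of the pairs $(E_p,R_1)$.

**Corollary 3.1.** *Let $E$ and $R$ be subsets of a separable reflexive space $X$, identified with $X\times\{0\}\subseteq X\times\ell_2$. The following assertions are equivalent*:

(a) *$E=E_p$ and $R=R_1$ for some problem* (1.1) *satisfying* (H1) *on a closed convex subset of $X\times\ell_2$*;

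(b) *$E$ is weakly sequentially closed, $R$ is a weakly sequentially closed cone, and $E^\infty\subseteq R$*;

(c) *$(E,R)$ is realizable on $X\times\ell_2$.*

**Proof.** Proposition 2.1 gives (a) $\Rightarrow$ (b). Theorem 3.2 with the thin set $S=X\times\{0\}$ gives (b) $\Rightarrow$ (c). Finally, (c) $\Rightarrow$ (a) is immediate. □

Thus every constrained multivalued problem in $X$ satisfying (H1) has the same solution set and the same cone $R_1$ as an unconstrained smooth convex VOP on $X\times\ell_2$.

**Example 3.2.** Let $A\subseteq R$ be any two weakly sequentially closed cones in the positive cone of $\ell_2$. Taking $E=A$ gives a problem with $(E_p)^\infty=A$ and $R_1=R$. So, among these cones, the gap in (1.3) is arbitrary. The same $R$ also occurs with $E_p=\emptyset$.

Theorem 3.2 says nothing about sets with dense convex hull, such as the cone of vectors in $\ell_2$ with at most $k$ nonzero coordinates, $k\geqslant1$. The next result covers this cone and all its weakly closed subsets.

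**Theorem 3.3.** *Let $X$ be separable, reflexive and infinite-dimensional, and let $R\subseteq X$ be a weakly closed cone. The following assertions are equivalent*:

(a) *$R$ contains no closed subspace of finite codimension*;

(b) *for every weakly closed set $E$ with $E^\infty_w\subseteq R$, the pair $(E,R)$ is realizable on $X$ with all the sets $G(y)$ weakly closed*;

(c) *every weakly closed set $E$ with $E^\infty_w\subseteq R$ is the solution set of some problem* (1.1) *with $K=X$ satisfying* (H1), *for some $Y$ and $C$.*

**Proof.** (a) $\Rightarrow$ (b). By Remark 2.1, $\Gamma=\Gamma(E,R)$ is weakly closed. By separability, we can cover $\widehat X\setminus\Gamma$ by closed balls $Q_n$, each contained in a set

$$O_n=\{q\in\widehat X:\ |\xi(q-q_n)|<1,\ \forall\xi\in L_n\}$$

that misses $\Gamma$, where $L_n\subseteq\widehat X^*$ is finite.

Suppose that finite-dimensional sets $B_1,\dots,B_{n-1}$ have been chosen. By (a), there is $w_n\in X\setminus R$ such that $\widehat w_n=(w_n,0)$ is annihilated by $L_n\cup B_1\cup\dots\cup B_{n-1}$. We claim that the weakly compact convex set

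$$P_n=\operatorname{co}\big(Q_n\cup\{\widehat w_n\}\big)$$

misses $\Gamma$. Indeed, $\widehat w_n\notin\Gamma$. Every other point of $P_n$ is a positive multiple of a point $q+t\widehat w_n$ with $q\in Q_n$ and $t\geqslant0$, and this point lies in $O_n$. By Lemma 2.2, a finite-dimensional set $B_n$ separates $P_n$ from $\Gamma$.

Put $\beta_n=1+\max_{b\in B_n}\|b\|$. Choose $c_n>0$ recursively so that (A1) holds and $c_n\beta_n\|w_k\|\leqslant2^{-n}c_k$ for $k<n$. The left side of (A2) is at least $c_k$. On the right side, the terms with $n<k$ vanish and the others sum to at most $c_k/2$. Theorem 3.1 applies.

(b) $\Rightarrow$ (c). This is immediate.

(c) $\Rightarrow$ (a). Suppose that $R$ contains a closed subspace $M$ of finite codimension. We may assume $M\neq X$. Since $X/M$ is finite-dimensional, the set $E=\{x:\ \operatorname{dist}(x,M)=1\}$ is weakly closed and $E^\infty_w\subseteq M\subseteq R$.

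Assume $E=E_p$. Since $0\notin E$, the set of those $d$ for which $F(0,-d)$ meets $-\operatorname{int}C$ is nonempty. It is open by $(f_4)$, so it contains some $d\notin M$. The ray $\mathbb R_+d$ meets $E$, contrary to Lemma 2.1(a). □

**Remark 3.1.** By Proposition 2.1(c), the conditions on $E$ in Theorem 3.3(b) are necessary when the sets $G(y)$ are weakly closed. Hypothesis (H1) alone does not make $E_p$ weakly closed.

To see this, let $X=\mathbb R\times\ell_2$ and $Jx=(x_j/j)_j$. Let $B$ be the compact set of functionals $(r,x)\mapsto r+\langle u,Jx\rangle$ with $\|u\|\leqslant1$. Define $f:X\to\mathcal C(B)$ by $f(z)(b)=\max\{b(z),0\}$, with the pointwise order. Then (H1) holds and

$$E_p=\{(r,x):\ r\leqslant\|Jx\|\}.$$

Every weak neighborhood of $(1,0)\notin E_p$ contains a line $\{(1,tx):\ t\in\mathbb R\}$ with $x\neq0$, and hence meets $E_p$. Since $f\geqslant f(0)$, condition $(*)$ of [1, Theorem 3.3] holds with $u=0$. The weak closedness asserted in that theorem must therefore be read in the sequential sense.

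**Remark 3.2.** The space $\mathcal C[0,1]$ in Definition 2.2 cannot be replaced by a space of finite dimension $m$. Let $F$ be single-valued and satisfy (H1) with $K=X$ and $\dim Y=m$. Suppose that $E_p$ contains the unit sphere of an $(m+1)$-dimensional subspace. For each $y$, the Borsuk–Ulam theorem gives a point $e$ of this sphere with $F(y,e)=F(y,-e)$. By $(f_2)$, $F(y,e)\in F(y,0)+C$. Since $e\in G(y)$, we get $0\in G(y)$. Hence $0\in E_p$, and the sphere itself is not a solution set.

## 4. Problems with finitely many quadratic criteria

In this section $K=X=\ell_2$, $Y=\mathbb R^m$ and $C=\mathbb R^m_+$, with $m\geqslant2$. We consider (1.2) under the following assumption.

**Hypothesis (Q).** For $i=1,\dots,m$,
$$f_i(x)=\langle A_ix,x\rangle-2\langle a_i,x\rangle,$$
where $a_i\in\ell_2$ and $A_i$ is a compact self-adjoint operator with $\langle A_ix,x\rangle>0$ for $x\neq0$.

Under (Q), hypothesis (H1) holds and $R_1=\{0\}$. By strict convexity, $E_p$ is also the Pareto set. By the usual separation argument, it consists of the minimizers of the functions $f_\lambda=\sum_i\lambda_if_i$, where $\lambda$ ranges over

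$$\Delta=\Big\{\lambda\in\mathbb R^m_+:\ \sum_i\lambda_i=1\Big\}.$$

We first show that, for finite-dimensional quadratic problems, the minimizer can approximate any continuous function of $\lambda$. Below, $e_1$ denotes the first coordinate vector.

**Lemma 4.1.** *Let $g:\Delta\to\mathbb R$ be continuous and let $\varepsilon>0$. There are $k\geqslant1$ and strictly convex quadratic functions $q_1,\dots,q_m$ on $\mathbb R^k$, vanishing at $0$, such that the minimizer $z(\lambda)$ of $\sum_i\lambda_iq_i$ is continuous in $\lambda$ and*

$$\|z(\lambda)-g(\lambda)e_1\|\leqslant\varepsilon,\quad\forall\lambda\in\Delta.$$

**Proof.** The functions $\lambda\mapsto1/\langle a,\lambda\rangle$, $a\in\operatorname{int}\mathbb R^m_+$, span a dense subspace of $\mathcal C(\Delta)$. Indeed, let a signed measure $\mu$ annihilate them. Taking $a=(1,\dots,1)-u$ gives

$$\sum_{n\geqslant0}\int_\Delta\langle u,\lambda\rangle^n\,d\mu(\lambda)=0$$

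for all small $u\in\mathbb R^m$. So all moments of $\mu$ vanish, and $\mu=0$.

Choose $\sum_{j=1}^k\alpha_j/\langle a^j,\lambda\rangle$ uniformly within $\varepsilon/2$ of $g$, and put

$$\widetilde q_i(s)=\sum_{j=1}^k\big(a_i^js_j^2-2\alpha_js_j\big),\qquad s\in\mathbb R^k.$$

The minimizer of $\sum_i\lambda_i\widetilde q_i$ has coordinates $s_j(\lambda)=\alpha_j/\langle a^j,\lambda\rangle$. For $\delta>0$, the linear map

$$Us=(s_1+\dots+s_k,\ \delta s_2,\dots,\delta s_k)$$

is invertible. Put $q_i=\widetilde q_i\circ U^{-1}$. Then $z(\lambda)=Us(\lambda)$, and the estimate holds for small $\delta$. □

For a function $h$ with values in $[0,+\infty]$, its *graph* is $\operatorname{gr}h=\{(u,h(u)):\ h(u)<+\infty\}$.

**Theorem 4.1.** *Let $m\geqslant2$. For a topological space $T$, the following assertions are equivalent*:

(a) *$T$ is homeomorphic to the set $E_p$, with the norm topology, of a problem with $m$ criteria satisfying* (Q);

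(b) *$T$ is homeomorphic to the graph of a lower semicontinuous function $h:\mathbb R^{m-1}\to[0,+\infty]$.*

**Proof.** (a) $\Rightarrow$ (b). The map $\pi(x)=(f_i(x)-f_m(x))_{i<m}$ is weakly sequentially continuous. It is injective on $E_p$. Indeed, if $x\neq y$ lie in $E_p$ and $\pi(x)=\pi(y)$, then $f(x)-f(y)$ is a multiple of $(1,\dots,1)$. We may assume $f(y)\leqslant f(x)$. Then $f_i((x+y)/2)<f_i(x)$ for every $i$, a contradiction.

Put $h(\pi(x))=\|x\|$ for $x\in E_p$, and $h=+\infty$ outside $\pi(E_p)$. The sets $\{x\in E_p:\ \|x\|\leqslant r\}$ are weakly sequentially compact. Hence the sublevel sets of $h$ are compact, and $h$ is lower semicontinuous.

The map $x\mapsto(\pi(x),\|x\|)$ is a continuous bijection from $E_p$ onto $\operatorname{gr}h$. Suppose that $x_j,x\in E_p$, $\pi(x_j)\to\pi(x)$ and $\|x_j\|\to\|x\|$. Every weak subsequential limit of $(x_j)$ lies in $E_p$, and equals $x$ by injectivity. So $x_j\rightharpoonup x$, and convergence of the norms gives $x_j\to x$. Thus the map is a homeomorphism.

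(b) $\Rightarrow$ (a). Identify $\mathbb R^{m-1}$ with the relative interior of $\Delta$ by a homeomorphism. Put $\widetilde h(\lambda)=h(\lambda)+1/(\lambda_1\cdots\lambda_m)$ there, and $\widetilde h=+\infty$ on the relative boundary. Then $\widetilde h$ is lower semicontinuous on $\Delta$, and its graph is homeomorphic to $\operatorname{gr}h$. It therefore suffices to treat an arbitrary lower semicontinuous function $\widetilde h:\Delta\to[0,+\infty]$.

Such a function is an increasing limit of nonnegative continuous functions. So $\widetilde h=\sum_{n\geqslant1}g_n^2$ with each $g_n$ continuous. Lemma 4.1, applied to $g_n$ with $\varepsilon=2^{-n}$, gives quadratic functions $q_{n,i}$ on $\mathbb R^{k_n}$ and minimizers $z_n(\lambda)$. Add one more block, with $k_0=m$ and $q_{0,i}(z)=\|z\|^2-2z_i$. For this block $z_0(\lambda)=\lambda$.

Identify $\ell_2$ with the Hilbert sum of the spaces $\mathbb R^{k_n}$, $n\geqslant0$, and define

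$$f_i(x)=\sum_{n\geqslant0}c_nq_{n,i}(x_n).$$

Here $c_n>0$ is so small that the Hessian and the linear part of each $c_nq_{n,i}$ have norm at most $2^{-n}$. Then (Q) holds.

A point minimizes $f_\lambda$ if and only if each of its blocks minimizes the corresponding term. Hence $E_p$ consists of those sequences

$$x(\lambda)=\big(\lambda,z_1(\lambda),z_2(\lambda),\dots\big),\qquad\lambda\in\Delta,$$

that belong to $\ell_2$. Write $x(\lambda)=u(\lambda)+r(\lambda)$, where $u(\lambda)=(0,g_1(\lambda)e_1,g_2(\lambda)e_1,\dots)$. By the estimate in Lemma 4.1, $r$ is a continuous map from $\Delta$ to $\ell_2$. Since $\|u(\lambda)\|^2=\widetilde h(\lambda)$, we have $x(\lambda)\in\ell_2$ exactly when $\widetilde h(\lambda)<+\infty$.

For such weights, $x(\lambda^j)\to x(\lambda)$ if and only if $\lambda^j\to\lambda$ and $u(\lambda^j)\to u(\lambda)$. The coordinates of $u$ are continuous, so this is equivalent to $\lambda^j\to\lambda$ and $\widetilde h(\lambda^j)\to\widetilde h(\lambda)$. Thus $E_p$ is homeomorphic to $\operatorname{gr}\widetilde h$. □

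**Example 4.1.** Functions taking only the values $0$ and $+\infty$ show that every closed subset of $\mathbb R^{m-1}$ occurs in Theorem 4.1.

For $m=2$, take $\widetilde h=0$ at the two endpoints of $\Delta$ and $\widetilde h=+\infty$ elsewhere. We obtain two strictly convex quadratic functions on $\ell_2$ whose Pareto set consists of their two distinct minimizers and nothing else. It is nonempty, compact and disconnected, although $R_1=\{0\}$.

**Example 4.2.** Let $\mathfrak E$ be the set of points of $\ell_2$ all of whose coordinates lie in $I=\{0,1,1/2,1/3,\dots\}$. Erdős [7] showed that this totally disconnected space has dimension one. It is homeomorphic to the graph of the lower semicontinuous function $x\mapsto\|x\|$ on the Cantor set $I^{\mathbb N}$. Embed this Cantor set in $\mathbb R$ and extend the function by $+\infty$. By Theorem 4.1, $\mathfrak E$ is homeomorphic to the Pareto set of two quadratic functions satisfying (Q).

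The description of the norm topology by the graph of the norm, used here and in the proof of Theorem 4.1, is standard in the study of Erdős spaces; see [5].

## References

[1] Q.H. Ansari, F. Flores-Bazán, Recession methods for generalized vector equilibrium problems, J. Math. Anal. Appl. 321 (2006) 132–146.

[2] F.E. Browder, The fixed point theory of multi-valued mappings in topological vector spaces, Math. Ann. 177 (1968) 283–301.

[3] S. Deng, Characterizations of the nonemptiness and compactness of solution sets in convex vector optimization, J. Optim. Theory Appl. 96 (1998) 123–131.

[4] S. Deng, Characterizations of the nonemptiness and boundedness of weakly efficient solution sets of convex vector optimization problems in real reflexive Banach spaces, J. Optim. Theory Appl. 140 (2009) 1–7.

[5] J.J. Dijkstra, J. van Mill, Erdős space and homeomorphism groups of manifolds, Mem. Amer. Math. Soc. 208 (2010).

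[6] N. Dunford, J.T. Schwartz, Linear Operators, Part I, Interscience, New York, 1958.

[7] P. Erdős, The dimension of the rational points in Hilbert space, Ann. of Math. 41 (1940) 734–736.

[8] F. Flores-Bazán, F. Flores-Bazán, Vector equilibrium problems under asymptotic analysis, J. Global Optim. 26 (2003) 141–166.

[9] V.T. Hieu, Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities, arXiv:1804.01078, 2018.

[10] V.T. Hieu, A connectedness result for convex polynomial multi-objective optimization without boundedness, arXiv:2610.01029, 2026.

[11] V.T. Hieu, E.A.S. Köbis, M.A. Köbis, P.H. Schmölling, Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization, J. Global Optim. 91 (2025) 217–234.

[12] N.D. Yen, Linear fractional and convex quadratic vector optimization problems, in: Q.H. Ansari, J.-C. Yao (Eds.), Recent Developments in Vector Optimization, Springer, Berlin, 2012, pp. 297–328.

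[13] R.-Y. Zhong, N.-J. Huang, Y.J. Cho, Boundedness and nonemptiness of solution sets for set-valued vector equilibrium problems with an application, J. Inequal. Appl. 2011 (2011), Article ID 936428.
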